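\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{result}{Result}
\newcommand{\nR}{\mathbb{R}}
\newcommand{\Rob}{\mathcal{R}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vf}{\bm{f}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vT}{\bm{T}}
\newcommand{\vz}{\bm{\zeta}}
\newcommand{\ddiff}{d_{\mathrm{diff}}}
\DeclareMathOperator{\ord}{ord}

\title{\LARGE\bf Minimal-Order Flat Outputs for Elasto-Flexible Cables\\ Carried by Multiple UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of point masses and springs carried by quadrotors, one of them at its end, is differentially flat. We determine how many derivatives its flat outputs must have. For Hookean segments with positive rest length and nonzero force, and for every such placement of the robots, we find the exact componentwise minimum, over all flat outputs, of the derivative orders needed to compute the positions. If no two robots hold consecutive masses, the highest order does not depend on where the intermediate robots are, and each of them lowers it by at most four. Robots placed in adjacent pairs instead divide it roughly by their number. Under a mild spacing condition, we also compute the least dimension of a linearizing endogenous dynamic feedback, which can be quadratic in the state dimension. The obstruction is nonlinear: for the linearization at an equilibrium, the order is bounded in terms of the robot spacing alone.
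\end{abstract}

\section{Introduction and Related Work}
Teams of Uncrewed Aerial Vehicles (UAVs) can carry hoses and tethers that are too long for a single vehicle. Gabellieri, Teeuwen, Shen, and Franchi~\cite{source} describe such a cable by $n$ point masses joined by springs, with quadrotors attached to $n_R$ of the masses, and prove that three classes of these systems are differentially flat. They also report a drawback. A finer discretization calls for more differentiations of the flat outputs, and these contribute to the error in their simulations.

Flat outputs are far from unique, and every quadrotor brings four more inputs. It is then natural to ask: \emph{how many derivatives are unavoidable, and do more robots reduce that number?} One might expect the answer to depend only on the number of masses between neighboring robots. We show that it depends on the whole cable, unless some robots hold consecutive masses. The related literature falls into three groups.

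\subsubsection{Flat outputs for aerial cables}
Flatness is proved in~\cite{kws,hose} for inextensible links and in~\cite{gf,source} for elastic ones. Kotaru and Sreenath~\cite[Remark~4]{hose} give a derivative count for their own outputs and list that number among the limitations to be addressed. These works construct particular outputs and give no lower bound for other ones. For single-input consensus networks, \cite{zf} relates flatness and relative degree to the location of the input.

\subsubsection{Minimal dynamic extensions}
The least dimension of a linearizing endogenous feedback is called the differential difference~\cite{hgs}. Control-affine systems for which it equals one are characterized in~\cite{nr}, and two-input systems for which it is at most two in~\cite{gks}. The multi-input results of~\cite{hgs} concern a given flat output. The bounds of~\cite{st} and the algorithm of~\cite{levine} concern integrators added to the given inputs. Here the minimum is taken over all flat outputs, for arbitrarily many states and inputs.

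\subsubsection{Obstructions to parametrizations}
The idea of varying only the highest derivative of an arbitrary function goes back to Hilbert~\cite{hilbert}. It underlies the ruled-manifold criterion of Sluis~\cite{sluis} and Rouchon~\cite{rouchon}. Lower bounds on the order of parametrizations of small two-input systems are in~\cite{ap}. Our systems are flat, so they pass the ruled-manifold test. We apply its mechanism to short portions of the cable, each at its own derivative order.

\smallskip
All our results are local. They assume a robot at the last mass, Hookean segments with positive rest length, and nonzero segment forces and thrusts. This work contributes the following.
\begin{itemize}
\item The minimal orders are found for every placement (Result~\ref{res:main}). If the first mass carries no robot and no two robots are adjacent, every flat output needs at least $2(n-2n_R+1)$ derivatives to give the positions, and the outputs of~\cite{source} are optimal.
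\item Every output component that moves a mass also moves a robot that is at an end of the cable or adjacent to another robot, however far away it is (Result~\ref{res:prop}).
\item The differential difference is computed under a spacing condition (Result~\ref{res:dim}). For a hanging cable with a robot at every $S$-th mass, $S\ge2$, it equals $2n_R+3(S-2)n_R(n_R-1)$.
\item For $n\ge2n_R$, a placement in adjacent pairs is shown to minimize the highest order (Result~\ref{res:place}).
\item Near an equilibrium, approximate parametrizations of any fixed order of accuracy need a number of derivatives bounded in terms of the spacing (Result~\ref{res:lin}).
\end{itemize}

\section{Model}\label{sec:model}
We use the model of~\cite{source}. The \emph{nodes} $1,\dots,n$, with $n\ge2$, have masses $m_i>0$ and positions $\vp_i\in\nR^3$. Quadrotors are attached, at their centers of mass, to the nodes of a set $\Rob$ with $n\in\Rob$ and $|\Rob|=n_R$. We call these nodes \emph{robots} and the others \emph{free}. With $\vr_i=\vp_{i+1}-\vp_i$, segment $i$ exerts on node $i$ the force
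\begin{equation}\label{eq:force}
\vf_i=F_i(\vr_i),\qquad F_i(\vr)=k_i\Big(1-\frac{l_i}{\|\vr\|}\Big)\vr,
\end{equation}
where $k_i>0$ and $l_i>0$. We set $\vf_n=\bm0$. There are three classes of systems.
\begin{itemize}
\item In class $(a)$, node $1$ is free and tied to the ground, and $\vf_0=F_0(\vp_1)$.
\item In class $(b)$, node $1$ is free and hangs, and $\vf_0=\bm0$.
\item In class $(c)$, node $1$ is a robot, and $\vf_0=\bm0$. A ground segment attached to this robot would only shift its thrust and would not affect the proofs.
\end{itemize}

Each free node obeys
\begin{equation}\label{eq:free}
\vf_i-\vf_{i-1}=\va_i:=m_i\ddot\vp_i+c_i\dot\vp_i+m_ig\bm e_3,
\end{equation}
where $c_i\ge0$ is a viscous coefficient. Robot $j$ has total mass $\bar m_j$ and attitude $\bm R_j\in SO(3)$. Its thrust vector
\begin{equation}\label{eq:thrust}
\vT_j=\bar m_j(\ddot\vp_j+g\bm e_3)-\vf_j+\vf_{j-1}
\end{equation}
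is directed along $\bm R_j\bm e_3$. The inputs are the thrust intensities and the torques in Euler's equations for the attitudes. There are thus $6n+6n_R$ states and $4n_R$ inputs.

We work in the \emph{operating region}, where all segment lengths, segment forces, and thrusts are nonzero. The Jacobian
\begin{equation}\label{eq:jac}
F_i'(\vr)=k_i\Big(1-\frac{l_i}{\|\vr\|}\Big)\bm I_3+\frac{k_il_i}{\|\vr\|^3}\,\vr\vr^\top
\end{equation}
is invertible there, so $F_i$ has a local inverse $F_i^{-1}$. By the yaw of a robot we mean any local angular coordinate about its thrust axis.

\subsection{Pieces, Clusters, and Markers}
Cut every segment that joins two robots, and call the resulting intervals of nodes \emph{pieces}. Every piece ends with a robot. A piece is \emph{closed} if it also begins with one, and \emph{open} otherwise. The only open piece is the first one in classes $(a)$ and $(b)$. A robot at an end of its piece is \emph{terminal}. Any other robot has two free neighbors and is called \emph{lone}.

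Next, merge every lone robot with its two neighbors. This divides a piece into \emph{clusters} $C_0,\dots,C_H$, numbered by increasing indices, which we picture from left to right. A cluster is a terminal robot, a single free node, or an alternating run free, robot, free, \dots, robot, free. A piece with $\iota$ lone robots has $H+1+2\iota$ nodes. The \emph{depth} of a node $i\in C_h$ is its distance, in clusters, to a terminal robot:
\begin{equation}\label{eq:depth}
\delta_i=\begin{cases}H-h&\text{in the open piece,}\\ \min(h,H-h)&\text{in a closed piece.}\end{cases}
\end{equation}
Free nodes and lone robots have depth at least one.

Finally, we select $n_R$ distinct nodes, called \emph{markers}.
\begin{itemize}
\item In the open piece, take node $1$, and node $j+1$ for each lone robot $j$.
\item In a closed piece with $H\ge2$, let $i^*$ be the last node of $C_{\lfloor H/2\rfloor}$. Take $i^*$ and $i^*+1$, node $j+1$ for each lone robot $j>i^*$, and node $j-1$ for each lone robot $j<i^*$.
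\item Any remaining piece is a single robot. Take that robot.
\end{itemize}
The markers $1$, $i^*$, and $i^*+1$ above have depths $H$, $\lfloor H/2\rfloor$, and $\lfloor(H-1)/2\rfloor$, respectively. The marker of a lone robot has the depth of that robot. List the number $2\delta_i$ three times for each marker $i$, and sort the list as
\begin{equation}\label{eq:kappa}
\kappa_1\ge\kappa_2\ge\dots\ge\kappa_{3n_R}.
\end{equation}
In particular, $\kappa_1$ is twice the largest depth of a node.

\section{Differential Flatness of Minimal Order}\label{sec:flat}
A \emph{flat output} is a set of $4n_R$ differentially independent functions of the state, the input, and finitely many input derivatives, from which the state and input are recovered without integration~\cite{flmr}. Our lower bounds on the order hold for a larger class of formulas, which need not be invertible.

A \emph{motion} is a smooth solution $(\vp_1,\dots,\vp_n)$ of~\eqref{eq:free} in the operating region. For $k\ge2$, its derivatives up to order $k$ at one instant are determined by the independent coordinates
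\[
(\vp_i,\dot\vp_i)_{i\notin\Rob},\qquad (\vp_j,\dots,\vp_j^{(k)})_{j\in\Rob},
\]
which range over an open set $Z_k$. A \emph{parametrization} is a list of smooth maps
\begin{equation}\label{eq:param}
\vp_i=P_i(t,\vy,\dot\vy,\dots,\vy^{(q)}),\qquad \vy\in\nR^{n_y},
\end{equation}
defined on a nonempty open set, with the two properties below. The derivatives of $\vy$ are treated as independent variables, and time derivatives are computed by the chain rule.
\begin{itemize}
\item[(P1)] Equation~\eqref{eq:free} holds identically.
\item[(P2)] For each $k$, the induced map into $Z_k$ sends nonempty open sets to sets with nonempty interior.
\end{itemize}
Every flat output, even a time-varying one, gives a parametrization. Indeed, a small change of a point of $Z_k$ is realized by a nearby motion. By~\eqref{eq:thrust}, that motion lifts to a nearby trajectory of the whole system, which has a nearby flat output. This proves (P2).

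For a quantity $\phi$ expressed through $\vy$, let $\ord_\alpha\phi$ be the largest $k$ such that $\partial\phi/\partial y_\alpha^{(k)}\not\equiv0$, or $-\infty$ if there is none. We say that $y_\alpha$ \emph{moves} node $i$ if $\ord_\alpha\vp_i\ge0$. The \emph{order} of $y_\alpha$ is
\[
\rho_\alpha=\max_i\,\ord_\alpha\vp_i ,
\]
and we number the components so that $\rho_1\ge\rho_2\ge\cdots$. If $\ord_\alpha\vp_i=s\ge0$, the chain rule gives $\partial\va_i/\partial y_\alpha^{(s+2)}=m_i\,\partial\vp_i/\partial y_\alpha^{(s)}$. Hence
\begin{equation}\label{eq:aff}
\ord_\alpha\va_i=s+2,\quad\text{and $\va_i$ is affine in $y_\alpha^{(s+2)}$.}
\end{equation}

\subsection{Orders of the Markers}
\begin{result}\label{res:upper}
The marker positions and the yaw angles form a flat output. The components of the position of marker $i$ have order at most $2\delta_i$.
\end{result}

\textit{Remark} The flatness statement is the construction of~\cite{gf,source}, applied to each piece. We repeat it in order to count the derivatives.

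\begin{proof}
\begin{enumerate}
\item In the open piece, \emph{outward} means to the right. In a closed piece, it means away from the segment joining $i^*$ and $i^*+1$. At a free node $i$, equation~\eqref{eq:free} gives the position of the outward neighbor. On the right, for instance,
\begin{equation}\label{eq:rec}
\vp_{i+1}=\vp_i+F_i^{-1}(\vf_{i-1}+\va_i).
\end{equation}
The outward neighbor of a lone robot is a marker. Proceeding outward thus determines all positions and uses each equation~\eqref{eq:free} exactly once, so the markers are unconstrained. The attitudes and inputs follow from~\eqref{eq:thrust} and the yaw angles, as in~\cite{mk}.

\item Set $\gamma_i=2-2\delta_i$ for lone robots and $\gamma_i=-2\delta_i$ for all other nodes. Then $\gamma_i\le0$. At a free node $i$, the outward neighbor has $\gamma=\gamma_i+2$, and the inward neighbor, if any, has $\gamma\le\gamma_i+2$.

\item We claim that $\vp_i$ involves each marker $i'$ only through derivatives of order at most $2\delta_{i'}+\gamma_i$. This holds when $i$ is itself a marker. The recursion~\eqref{eq:rec} differentiates $\vp_i$ twice and does not differentiate the inward neighbor, so by step 2 it preserves the claim. Since $\gamma_i\le0$, the result follows.
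\end{enumerate}
\end{proof}

\subsection{Rigidity of a Cluster}
The lower bounds rest on a static property. Suppose that the free nodes of a cluster are held fixed. Then, generically, its robots cannot move in such a way that the resulting forces on all free nodes are affine in a common parameter.

In this subsection only, number the segments inside a cluster with lone robots as $1,\dots,N$. Here $N$ is even, and a robot lies between segments $i$ and $i+1$ for each odd $i$. With the local convention $\vf_0=\bm0$, define
\begin{equation}\label{eq:b}
\vb_i=\begin{cases}\vf_i-\vf_{i-1},& i<N\text{ odd},\\ \vr_{i-1}+\vr_i,& i\le N\text{ even},\\ \vf_N,& i=N+1.\end{cases}
\end{equation}
These are real-analytic functions of $(\vr_1,\dots,\vr_N)$ on the connected set $X=(\nR^3\setminus\{\bm0\})^N$.

\begin{result}\label{res:rigid}
There is an open dense set $G\subset X$ with the following property. Suppose that, along a smooth curve in $G$ with parameter $\theta$, the $\vb_i$ of even index are constant and those of odd index, including $\vb_{N+1}$, are affine in $\theta$. Then the curve is constant.
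\end{result}

\begin{proof}
We first show that the lengths $\lambda_i=\|\vr_i\|$ are rational functions of $\vb=(\vb_1,\dots,\vb_{N+1})$.
\begin{enumerate}
\item Let $L$ be the field of functions generated over $\nR$ by the $\lambda_i$ and the components of the $\vr_i$. It has transcendence degree $3N$ and is closed under differentiation. The Jacobian of $(\vb_1,\dots,\vb_N)$ with respect to $(\vr_1,\dots,\vr_N)$ is block lower triangular, with diagonal blocks $F_i'(\vr_i)$ for odd $i$ and $\bm I_3$ for even $i$. It is therefore invertible over $L$. So $\vb_1,\dots,\vb_N$ are generically local coordinates, in which $\vr_i$ depends only on $\vb_1,\dots,\vb_i$. The partial derivatives in these coordinates map $L$ to itself, and $L$ is algebraic over $\nR(\vb_1,\dots,\vb_N)$.

\item Let $E=\nR(\vb_1,\dots,\vb_{N+1})\subset L$. Differentiating the minimal polynomial of an element of $E$ over $\nR(\vb_1,\dots,\vb_N)$ shows that its partial derivatives lie in $E$. Below, a vector or matrix is said to lie in $E$ if its entries do. By~\eqref{eq:jac},
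\[
\operatorname{tr}F_i'(\vr_i)=k_i(3-2l_i/\lambda_i).
\]
Since $l_i>0$, if $F_i'(\vr_i)$ lies in $E$, so does $\lambda_i$.

\item We descend from $\vf_N\in E$. Suppose that $i$ is even and $\vf_i\in E$. From $\vf_i=F_i(\vb_i-\vr_{i-1})$ we get $F_i'(\vr_i)=\partial\vf_i/\partial\vb_i\in E$. Hence $\lambda_i\in E$, then $\vr_i\in E$ by~\eqref{eq:force}, and so $\vr_{i-1}=\vb_i-\vr_i\in E$.

Suppose that $i$ is odd and $\vr_i\in E$. From $F_i(\vr_i)=\vb_i+\vf_{i-1}$ we get $F_i'(\vr_i)^{-1}=\partial\vr_i/\partial\vb_i\in E$. Hence $\lambda_i$, $\vf_i$, and $\vf_{i-1}=\vf_i-\vb_i$ lie in $E$.

Thus, for every $i$, there are polynomials $U_i,V_i$ with $V_i(\vb)\lambda_i=U_i(\vb)$ and $V_i(\vb)\not\equiv0$ on $X$.

\item Let $G$ be the set where $V_i(\vb)\ne0$ and $\vf_i\ne\bm0$ for $i=1,\dots,N$, and $\vr_i\times\vr_{i+1}\ne\bm0$ for all odd $i$. It is open and dense by analyticity. Along a curve as in the statement, every $\lambda_i$ is rational in $\theta$.

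\item We need an elementary fact. If $\vv=\vv_0+\theta\vv_1$ and $\|\vv\|^2$ is the square of a rational function, then $\vv\times\vv_1=\bm0$. Indeed, when $\vv_1\neq\bm0$, the quadratic $\|\vv\|^2$ must have a double root, and its discriminant is $-4\|\vv_0\times\vv_1\|^2$.

\item Suppose that $i$ is odd and $\vf_i$ is affine in $\theta$, as holds for $i=1$. Since $\|\vf_i\|^2=k_i^2(\lambda_i-l_i)^2$, step 5 shows that $\vf_i$ has constant direction. So $\bm u=\vr_i/\lambda_i$ is constant, and $\vr_i=\vf_i/k_i+l_i\bm u$ is affine with slope along $\bm u$. The vector $\vr_{i+1}=\vb_{i+1}-\vr_i$ is affine with the opposite slope. By step 5, that slope is also along $\vr_{i+1}$. As $\bm u\times\vr_{i+1}\ne\bm0$, it vanishes. Hence $\vr_i$ and $\vr_{i+1}$ are constant. If $i+2<N$, then $\vf_{i+2}=\vf_{i+1}+\vb_{i+2}$ is affine, and we repeat this step.
\end{enumerate}
\end{proof}

\subsection{Lower Bounds for All Flat Outputs}
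\begin{result}\label{res:prop}
In any parametrization, a component $y_\alpha$ that moves a node of a piece moves a terminal robot of that piece. Moreover, for every node $i$ that is not a lone robot,
\begin{equation}\label{eq:growth}
\rho_\alpha\ge\ord_\alpha\vp_i+2\delta_i .
\end{equation}
\end{result}

\textit{Remark} If no two robots are adjacent, there is only one piece. No flat output then has a component that reshapes an inner part of the cable without moving a robot at an end.

\begin{proof}
Write $w_k=y_\alpha^{(k)}$, and take all orders with respect to $y_\alpha$. Fix a piece. Let $\sigma_h$ be the largest order of the position of a node of $C_h$ that is not a lone robot. In the open piece, put $\sigma_{-1}=-\infty$.
\begin{enumerate}
\item Let $C_h$ be a cluster that is not a terminal robot. Let $s$ be the maximum of $\sigma_h+2$ and the orders of the positions of the robots in $C_h$. We claim that
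\begin{equation}\label{eq:convex}
\max(\sigma_{h-1},\sigma_{h+1})\ge s\ge\sigma_h+2 .
\end{equation}
Suppose not. Then $s\ge0$ and $\sigma_{h\pm1}<s$. Let $i_0$ and $i_1$ be the first and last nodes of $C_h$. Both are free, and their neighbors outside $C_h$ are not lone robots. So $\vf_{i_0-1}$ and $\vf_{i_1}$ have order less than $s$. This also holds when $i_0=1$, since $\vf_0$ depends at most on $\vp_1$.

\item If $C_h$ contains robots, take a point of the domain of~\eqref{eq:param} at which the segments of $C_h$ lie in $G$. Such points form an open dense set, by (P2). Vary $\theta=w_s$ and keep all other variables fixed. The free nodes of $C_h$ do not move, so the vectors of even index in~\eqref{eq:b} are constant. By~\eqref{eq:free}, those of odd index are
\[
\vf_{i_0-1}+\va_{i_0},\quad \va_{i_0+2},\ \dots,\ \va_{i_1-2},\quad \vf_{i_1}-\va_{i_1},
\]
and they are affine in $\theta$ by~\eqref{eq:aff}. By Result~\ref{res:rigid}, $\partial\vp_j/\partial w_s=\bm0$ for every robot $j\in C_h$. By density, this holds everywhere.

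\item Thus the robots of $C_h$, if any, have order less than $s$. So do all the segment forces acting on the free nodes of $C_h$. Equations~\eqref{eq:free} and~\eqref{eq:aff} now give $\sigma_h+2<s$. This contradicts the definition of $s$ and proves~\eqref{eq:convex}.

\item Suppose that $\sigma_h\ge0$ and that $C_h$ is not terminal. By~\eqref{eq:convex}, an adjacent cluster has $\sigma\ge\sigma_h+2$. If that cluster is not terminal, apply~\eqref{eq:convex} to it. The larger neighbor cannot be $C_h$, so it is the next cluster in the same direction. Hence $\sigma$ grows by at least two per cluster in that direction. In the open piece the direction cannot be leftward, since~\eqref{eq:convex} would then fail at $C_0$. A terminal robot is therefore reached, after a number of steps at least equal to the depth of $C_h$. This proves~\eqref{eq:growth} for free nodes, and it is trivial for terminal robots.

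\item Step 4 also proves the first assertion when $y_\alpha$ moves a free node. If it moves a lone robot of $C_h$, then $\sigma_{h-1}\ge0$ or $\sigma_{h+1}\ge0$ by~\eqref{eq:convex}. So it moves a free node or a terminal robot of the piece.
\end{enumerate}
\end{proof}

We can now answer the question of the introduction.

\begin{result}\label{res:main}
For any system in class $(a)$, $(b)$, or $(c)$, every parametrization, and in particular every flat output, has $n_y\ge3n_R$ and
\begin{equation}\label{eq:main}
\rho_\alpha\ge\kappa_\alpha,\qquad\alpha=1,\dots,3n_R .
\end{equation}
The flat output of Result~\ref{res:upper} attains all these bounds at once. If no two robots are adjacent, then
\begin{equation}\label{eq:top}
\kappa_1=\begin{cases}2(n-2n_R+1)&\text{in $(a)$, $(b)$,}\\ 2\lfloor(n-2n_R+3)/2\rfloor&\text{in $(c)$.}\end{cases}
\end{equation}
\end{result}

\textit{Remark} There is no trade-off between components: raising the order of some of them cannot bring another below its bound. Without adjacent robots, the outputs of~\cite{source} are optimal in classes $(a)$ and $(b)$. In class $(c)$, their construction is optimal when started from the pair $i^*,i^*+1$.

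\begin{proof}
\begin{enumerate}
\item Fix $d\ge0$. Let $\mu$ be the number of markers of depth at least $d$, and let $\mu'$ be the number of components with $\rho_\alpha\ge2d$. No marker is a lone robot. By~\eqref{eq:growth}, these $\mu$ markers are moved only by those $\mu'$ components.

\item Restrict~\eqref{eq:param} to an open box. The derivatives of orders $0,\dots,k$ of the $\mu$ markers are then smooth functions of at most $1+\mu'(q+k+1)$ variables. Since the markers are unconstrained, the map from $Z_k$ to these derivatives is open. By (P2), the values attained have nonempty interior in $\nR^{3\mu(k+1)}$. The image of a smooth map from a space of smaller dimension has measure zero, so
\[
1+\mu'(q+k+1)\ge3\mu(k+1).
\]
Letting $k\to\infty$ gives $\mu'\ge3\mu$. These inequalities, for all $d\ge0$, are equivalent to $n_y\ge3n_R$ and~\eqref{eq:main}.

\item Result~\ref{res:upper} gives the reverse inequalities for the markers. Without adjacent robots, the only piece has $H=n-1-2\iota$, where $\iota=n_R-1$ in classes $(a)$, $(b)$ and $\iota=n_R-2$ in class $(c)$. This gives~\eqref{eq:top}.
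\end{enumerate}
\end{proof}

\subsection{Smallest Linearizing Feedback}
We now include the attitude dynamics. For a flat output $\vy$, let $\nu_\alpha$ be the order of the highest derivative of $y_\alpha$ on which the state or the input depends. The number
\begin{equation}\label{eq:dd}
\sum_{\alpha=1}^{4n_R}\nu_\alpha-(6n+6n_R)
\end{equation}
is the least dimension of a dynamic extension after which the system is static feedback linearizable with linearizing output $\vy$~\cite[Sec.~II]{hgs}. Its minimum over all flat outputs is the differential difference $\ddiff$.

\begin{result}\label{res:dim}
Suppose that every closed piece contains two adjacent free nodes. Then, around every point of the operating region,
\begin{equation}\label{eq:dim}
\ddiff=2n_R+6\sum_{j\ \mathrm{lone}}(\delta_j-1).
\end{equation}
\end{result}

\textit{Remark} The first term is the usual pair of integrators on each thrust. The second is the additional cost of the lone robots.

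\begin{proof}
Take any flat output and a component with $s=\rho_\alpha\ge0$. Write $w_k=y_\alpha^{(k)}$ and $\partial=\partial/\partial w_s$. Steps 1--3 show that the direction of some thrust depends on $w_{s+2}$.
\begin{enumerate}
\item By~\eqref{eq:growth}, all free positions have order at most $s-2$, so some robot position has order $s$. If its piece is open, let $j$ be the first robot of order $s$. If its piece is closed, fix two adjacent free nodes in it. By left-right symmetry we may assume that the piece has a robot of order $s$ to their right, and we let $j$ be the first one. In both cases, node $j-1$ is free and $\vf_{j-2}$ has order less than $s$. So $\vf_{j-1}=\vf_{j-2}+\va_{j-1}$ is affine in $w_s$. With $F=F_{j-1}$, $\vr=\vr_{j-1}$, and $\vv=\partial\vp_j=\partial\vr$, this reads
\begin{equation}\label{eq:second}
F'(\vr)\,\partial\vv+F''(\vr)[\vv,\vv]=\bm0 .
\end{equation}

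\item All segment forces have order at most $s$. By~\eqref{eq:thrust} and the chain rule,
\[
\vT_j=\bar m_j\big(\vv\,w_{s+2}+\partial\vv\,w_{s+1}^2\big)+\bm\xi_1w_{s+1}+\bm\xi_0,
\]
where $\vv$, $\partial\vv$, $\bm\xi_0$, and $\bm\xi_1$ have order at most $s$. Suppose that the direction of $\vT_j$ does not depend on $w_{s+2}$. Then $\vv\times\vT_j\equiv\bm0$. Differentiating twice in $w_{s+1}$ gives $\vv\times\partial\vv\equiv\bm0$. On the nonempty open set where $\vv\ne\bm0$, both $\vv$ and $\partial\vv$ are thus multiples of $\vT_j$, and~\eqref{eq:second} gives
\begin{equation}\label{eq:cross}
F'(\vr)\vT_j\times F''(\vr)[\vT_j,\vT_j]=\bm0 .
\end{equation}

\item The left side of~\eqref{eq:cross} is analytic in $(\vr,\vT_j)$ for $\vr\neq\bm0$. It is not identically zero. Indeed, for a nonzero $\vT\perp\vr$ and $\|\vr\|\ne l_{j-1}$, the vector $F'(\vr)\vT$ is a nonzero multiple of $\vT$, whereas
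\[
F''(\vr)[\vT,\vT]=k_{j-1}l_{j-1}\|\vT\|^2\,\vr/\|\vr\|^3 .
\]
The map $(\vr,\vT_j)$ is a submersion on $Z_2$, so~\eqref{eq:cross} defines a subset of $Z_2$ with empty interior. This contradicts (P2).

\item Hence $\bm R_j$ has order at least $s+2$. Since $\ddot{\bm R}_j$ is a function of the state and the input, $\nu_\alpha\ge\rho_\alpha+4$. Furthermore, a flat output is determined by the positions, the attitudes, and their derivatives. Each of its $4n_R$ components must therefore appear in some position or attitude, and has $\nu_\alpha\ge2$. By Result~\ref{res:main},
\[
\sum_{\alpha=1}^{4n_R}\nu_\alpha\ge\sum_{\alpha=1}^{3n_R}(\kappa_\alpha+4)+2n_R .
\]
The output of Result~\ref{res:upper} attains this bound, because the state and input need at most four derivatives of the positions and two of the yaw angles.

\item Substituting into~\eqref{eq:dd},
\[
\ddiff=2n_R+6\Big(\sum_{i\ \mathrm{marker}}\delta_i-(n-n_R)\Big).
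\]
An open piece has $H+\iota$ free nodes, and its marker depths add up to $H+\sum_j\delta_j$, the sum being over its lone robots. For a closed piece, both statements hold with $H-1$ in place of $H$. Summing over the pieces gives~\eqref{eq:dim}.
\end{enumerate}
\end{proof}

\section{Consequences for Trajectory Generation}
\subsection{Robot Placement}
\begin{result}\label{res:place}
Fix a class and $n\ge2n_R$, with $n_R\ge2$ in class $(c)$. Let $n_T$ be the largest integer not exceeding $n_R$ that is odd in classes $(a)$, $(b)$ and even in class $(c)$. Then
\begin{equation}\label{eq:place}
\min_{\Rob}\kappa_1=2+2\Big\lceil\frac{n-2n_R}{n_T}\Big\rceil .
\end{equation}
The minimum is attained by a placement with $\ddiff=2n_R$, in which the robots that are not at an end of the cable form adjacent pairs, with at most one exception.
\end{result}

\begin{proof}
\begin{enumerate}
\item Take any placement and write $\kappa_1=2d$. There is a free node, so $d\ge1$. In each piece, subtract twice the number of robots from the number of nodes. The outcome is $H-1\le d-1$ for an open piece, $H-3\le2(d-1)$ for a closed piece with $H\ge2$, and $-1$ for a single robot. The total number of terminal robots in pieces of the first two kinds has the parity of $n_T$, so it is at most $n_T$. Summing gives $n-2n_R\le(d-1)n_T$, which is the lower bound.

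\item Let $2d$ be the right side of~\eqref{eq:place}, and let $n'=n-2(n_R-n_T)$. Then $2n_T\le n'\le(d+1)n_T$. Divide $n'$ nodes into $n_T$ consecutive blocks of sizes between $2$ and $d+1$. Going leftward from the last block, put one robot in each block, alternately on its last node and on its first. This placement is of the required class. Each closed piece consists of two blocks and has $3\le H\le2d+1$. The open piece, if any, is one block and has $H\le d$. So $\kappa_1\le2d$.

\item If $n_T=n_R-1$, replace the free node next to the last robot by a run free, robot, free. This restores the numbers $n$ and $n_R$, changes no $H$, and creates one lone robot, of depth one. In either case, Result~\ref{res:dim} gives $\ddiff=2n_R$.
\end{enumerate}
\end{proof}

For comparison, take class $(a)$ or $(b)$ with $\Rob=\{S,2S,\dots,n_RS\}$ and $S\ge2$. For $e<n_R$, the robot at node $eS$ is lone and has depth $(S-2)(n_R-e)+1$. Hence
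\begin{equation}\label{eq:even}
\begin{aligned}
\kappa_1&=2(S-2)n_R+2,\\
\ddiff&=2n_R+3(S-2)n_R(n_R-1).
\end{aligned}
\end{equation}
For $S=3$, the system has $24n_R$ states and its smallest linearizing extension has $3n_R^2-n_R$. Table~\ref{tab} evaluates the formulas in five cases. The first two are systems simulated and flown in~\cite{source}.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c||c|c|c|}
\hline
\textbf{class}&$n$&$\Rob$&\textbf{states}&$\kappa_1$&$\ddiff$\\
\hline\hline
$(b)$&5&$\{2,5\}$&42&4&10\\
$(c)$&6&$\{1,6\}$&48&4&4\\
\hline
$(b)$&90&$\{90\}$&546&178&2\\
$(b)$&90&$\{10,20,\dots,90\}$&594&146&1746\\
$(b)$&90&paired&594&18&18\\
\hline
\end{tabular}
\caption{Minimal order and minimal feedback dimension. The paired placement is $\{10,11,30,31,50,51,70,71,90\}$.}
\label{tab}
\end{table}

\subsection{Approximate Planning Near an Equilibrium}
Regard the robot positions as the input $\bm u$ of~\eqref{eq:free}, and the positions and velocities of the free nodes as its state $\bm x$. Measure $\vz=(\bm x,\bm u)$ from an equilibrium in the operating region. The dynamics becomes
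\begin{equation}\label{eq:lin}
\dot{\bm x}=\bm A\bm x+\bm B\bm u+Q(\vz),\qquad Q(\vz)=O(\|\vz\|^2).
\end{equation}
We write $O_N$ for a smooth function of finitely many derivatives of $\vy$ that vanishes at the origin to order at least $N$.

\begin{result}\label{res:lin}
Suppose that there are at most $M\ge1$ consecutive free nodes. The linearization of~\eqref{eq:lin} has a flat output $\vy$ of order at most $12M$. For each $N\ge1$, there is a smooth local formula $\vz=\vz_N(\vy,\dots,\vy^{(12MN)})$ that has output $\vy$ and satisfies~\eqref{eq:lin} up to a residual $O_{N+1}$.
\end{result}

\textit{Remark} For fixed $S\ge3$ and $N$, this order stays bounded as $n_R$ grows, whereas the exact order in~\eqref{eq:even} does not.

\begin{proof}
\begin{enumerate}
\item Linearizing~\eqref{eq:rec} shows that $(\bm A,\bm B)$ is flat, hence controllable~\cite{flmr}. A robot acts only on the runs of free nodes next to it. Their states form an $\bm A$-invariant subspace of dimension at most $12M$. By the Cayley--Hamilton theorem, the columns of $\bm B,\dots,\bm A^{12M-1}\bm B$ span the state space. All controllability indices are thus at most $12M$.

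\item Put $(\bm A,\bm B)$ in Brunovsk\'y form~\cite{brunovsky}. Let $\vy$ consist of the first variable of each integrator chain and of the transformed inputs that drive no chain. Solving along the chains shows that the unique solution of $\dot{\bm x}=\bm A\bm x+\bm B\bm u+\bm\eta$ with output $\vy$ is $\vz=\Phi\vy+\Psi\bm\eta$. Here $\Phi$ and $\Psi$ are linear differential operators with constant coefficients and order at most $12M$.

\item Set $\vz_0=\bm0$ and $\vz_{N+1}=\Phi\vy+\Psi Q(\vz_N)$. Then $\vz_N$ has order at most $12MN$. Time differentiation preserves the class $O_N$, so induction gives $\vz_N-\vz_{N-1}=O_N$. The residual of $\vz_N$ in~\eqref{eq:lin} is $Q(\vz_{N-1})-Q(\vz_N)=O_{N+1}$.
\end{enumerate}
\end{proof}

\section{Discussion}
A lone robot sets the forces in two segments with a single position. In a linear model, the attainable pairs of forces form an affine space, along which the highest derivative of an output can vary freely. With positive rest lengths, this set contains no line segment through a generic point. The dependence on that derivative must then continue along the cable. Two adjacent robots set the two forces independently, which is why a pair stops the propagation. The rest lengths are essential: if they all vanish, \eqref{eq:free} is linear and the bound $12M$ holds for an exact parametrization.

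The lower bounds concern exact formulas in finitely many derivatives. They do not restrict planners that integrate the dynamics or solve an optimal control problem. Result~\ref{res:place} optimizes only the derivative order. It ignores the clearance that two vehicles need, which matters when the segment between them is short. Finally, the proofs use the force law~\eqref{eq:force} and do not cover the inextensible links of~\cite{hose}.

\section{Conclusions}
For elasto-flexible cables in classes $(a)$--$(c)$, the derivative orders of all flat outputs are bounded below by a list that depends only on the placement of the robots. Positions of suitable points of the cable attain the whole list. Under the stated spacing conditions, this also determines the smallest linearizing endogenous feedback and an optimal placement. The corresponding minima for inextensible links and for non-Hookean segments remain to be found.

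\end{document}
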